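# Learning to Match an Arbitrary Informed Caching Strategy under Smoothly Distributed Popularities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uncoded cache placement in small cell networks is NP-hard and is computed by heuristics. When popularities must be learned, the standard theory guarantees only the heuristic's worst-case fraction of the optimum. We study the stronger goal of earning what the heuristic would earn if it knew the true popularities. In polynomial time this is impossible for worst-case popularities unless NP = RP. We show that it is possible for *every* heuristic when requests are independent Bernoulli variables and the popularity vector is drawn from an unknown density with Fisher information at most $J$. With $q\ge T$ calls to the heuristic per slot, the expected regret over $T$ slots is $O\big(B\sqrt{\kappa TJ/\log q}\big)$ plus the usual semi-bandit estimation terms. Here $B$ bounds the reward per slot, and $\kappa$ placements suffice to observe every type of request. Under the randomized exponential time hypothesis, and for $J$ at least a constant multiple of $\kappa B$ and $B$ at least polylogarithmic in the running time, we prove a matching lower bound for a worst-case heuristic and density. It holds even for learners that can read the heuristic's code.**

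## I. Introduction

Small cell base stations (sBSs) relieve their backhaul links by storing popular files. When coverage areas overlap, choosing the best placement of whole files is NP-hard [2]. When popularities are unknown, they must also be learned from the requests that the caches serve, which gives a combinatorial multi-armed bandit (CMAB) problem [3].

Sengupta, Amuru, Tandon, Buehrer and Clancy [1] addressed both difficulties by feeding upper confidence bounds to a placement heuristic with approximation ratio $\frac13-\epsilon$. Their analysis uses *approximation regret* [4], [5], which compares the learner with that fraction of the optimum. Their simulations use a different benchmark, *informed collaborative caching*: the same heuristic run on the true popularities. They expect the learner to converge to this benchmark, and observe that it does. Since the heuristic performs close to their coded scheme in those experiments, the informed benchmark is the one of interest. Approximation regret says nothing about it.

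The same gap is present in the general CMAB literature. Reductions from offline algorithms to bandit algorithms preserve a worst-case ratio [4]–[7]. Regret against the offline algorithm's own output has been studied for the greedy algorithm, with bounds that depend on the margins of its choices [8], [9], or with a benchmark relaxed to allow errors in those choices [10]. With a general approximation oracle, Thompson sampling can have linear regret [11]. If the popularities come from a *known* prior whose posteriors can be sampled, the posterior sampling identity of Russo and Van Roy [12] does bound the average signed regret against any solver (see also [13]). For an *unknown* prior, the general sensitivity bound of [14] adds a term of order $T^2$ times the total variation distance between the priors, which is vacuous in our setting.

This leaves two questions. *(i) Can an efficient learner match the informed performance of an arbitrary placement heuristic? (ii) If so, how much regret and how much computation does this require?* Our contributions are as follows.

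1. *Obstacles.* The standard confidence-bound learner can miss the informed benchmark on an open set of popularities (Example 1). For the heuristic of [1], no polynomial-time learner converges at a polynomial rate on all Zipf popularities unless NP = RP (Proposition 1).
2. *A learner for every heuristic.* For Bernoulli requests and any popularity density of finite Fisher information, we obtain expected regret $\tilde O(\sqrt T)$ against the informed benchmark (Theorem 1). The heuristic needs no continuity, monotonicity or approximation guarantee, and the learner does not know the density. For uncoded placement and almost every popularity vector, the learner falls short in only $O(\log T)$ slots (Corollary 1).
3. *The optimal tradeoff.* Under the randomized exponential time hypothesis, and in the parameter range specified in Section V, the minimax regret of learners with running time $Q$ has order
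$$B\min\Big\{T,\sqrt{\kappa TJ/\log Q}\Big\}.$$
Thus the difficulty is governed by Fisher information, and computation helps only through its logarithm.

The algorithm takes the best of several posterior samples, a device used in [14], [15]. Averaging over perturbed instances follows smoothed analysis [16]. The upper bound uses a logarithmic Sobolev inequality [17], and the lower bound uses wiretap coset coding [18] and the PCP theorem [19]. To our knowledge, the guarantee for arbitrary solvers under an unknown density and the matching lower bound are new.

Section II gives the model, and Section III defines the benchmark. Sections IV and V present the upper and lower bounds, and Section VI concludes.

TABLE I: NOTATION

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $m$ | Number of arms | $\mathcal A$ | Placement solver |
| $\theta$ | Popularity vector | $V(\theta)$ | Informed reward |
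| $B$ | Bound on reward per slot | $J(p)$ | Fisher information of density $p$ |
| $\kappa$ | Bound on sweep length | $q,\ Q$ | Samples per slot, total running time |

## II. Network Model

### A. Network Connectivity and Feedback

There are $N$ sBSs, and sBS $n$ has capacity $M_n$. User $u$ is connected to a set $\mathcal N(u)$ of sBSs. File $f$ has size $S_f\in(0,1]$. A *placement* $c=(c_{f,n})$ satisfies $\sum_f c_{f,n}S_f\le M_n$ for all $n$. It is *uncoded* if $c_{f,n}\in\{0,1\}$ and *coded* if $c_{f,n}\in[0,1]$.

An *arm* is a pair $i=(u,f)$ such that user $u$ may request file $f$. The set of $m$ arms is known. A request on arm $i$ earns
$$w_i(c)=S_f\min\Big\{1,\sum_{n\in\mathcal N(u)}c_{f,n}\Big\}\in[0,1].$$
Arm $i$ is *served* if $w_i(c)>0$. In each slot the learner chooses a placement and observes the requests on the served arms only.

Let $B\in[1,m]$ be an upper bound on $\sum_iw_i(c)$ over all placements. The learner is given a *sweep*, a list of at most $\kappa$ placements that together serve every arm. For example, all sBSs can cycle through the library together.

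### B. Model for File Popularity

In each slot, arm $i$ is requested with probability $\theta_i$, independently across arms and slots. The expected reward of a placement is
$$R(c,\theta)=\sum_iw_i(c)\theta_i\in[0,B].$$

The vector $\theta$ is drawn once from a density $p$ on $(0,1)^m$, which the learner does not know. Its coordinates may be dependent. When $\sqrt p$ lies in the Sobolev space $H^1((0,1)^m)$, the *Fisher information* is
$$J(p)=4\int|\nabla\sqrt p|^2\,d\theta=\mathbb E_p|\nabla\log p|^2 .$$
It is convex in $p$ and additive over independent groups of coordinates. Logarithms are natural.

The uniform density has $J=0$. Any nominal profile $\theta^\circ\in[0,1]^m$, such as a Zipf law, can be perturbed by taking $p(\theta)\propto e^{-|\theta-\theta^\circ|^2/2\sigma^2}$ on the cube. This gives $J\le m/\sigma^2$.

## III. The Informed Benchmark

A *solver* is any measurable map $\mathcal A$ from $[0,1]^m$ to placements. For a randomized solver, fix its random seed. Its *informed reward* is
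$$V(\theta)=R(\mathcal A(\theta),\theta).$$
For a learner that plays $c_1,\dots,c_T$, define
$$\mathrm{Reg}(p)=\mathbb E\sum_{t=1}^T\big(V(\theta)-R(c_t,\theta)\big),\qquad \mathrm{Reg}^+(p)=\mathbb E\sum_{t=1}^T\big(V(\theta)-R(c_t,\theta)\big)^+ ,$$
where the expectation includes $\theta\sim p$. We write $\mathrm{Reg}(\theta)$ when $\theta$ is fixed. Our upper bounds are for $\mathrm{Reg}^+$, so gains on some instances cannot hide losses on others. Our lower bounds are for the smaller quantity $\mathrm{Reg}$.

**Example 1** (*Confidence bounds do not suffice*). Take one user and one sBS of capacity 1. Files $a,b,z$ have sizes $0.6,0.4,0.5$ and popularities $0.9,0.5,0.1$. The solver is the classical $\frac12$-approximation for knapsack. It sorts by popularity and returns the better of the longest prefix that fits and the first file that does not fit. The informed placement is $\{a,b\}$, with reward $0.74$.

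The CUCB learner [5] gives the solver the indices $\hat\theta_i+\sqrt{3\log t/(2T_i)}$, where $\hat\theta_i$ is the mean of the $T_i$ observations of arm $i$. Almost surely, the index of $a$ is eventually at least $0.9$. File $z$ is stored only when its index is at least that of $a$, and its index can decrease only after it is stored. Hence its index is at least $0.9-o(1)$.

File $b$ is never stored when ranked last. It therefore needs an index of at least $0.9-o(1)$, and is stored only $O(\log T)$ times. All other slots have expected reward at most $0.54$. The same argument applies to all nearby popularities. □

No efficient learner can repair this for every $\theta$.

**Proposition 1.** *Let $\mathcal A$ be the uncoded solver of [1, Algorithm 3], and fix $\varepsilon>0$. Unless NP = RP, no polynomial-time uncoded learner satisfies $\mathrm{Reg}(\theta)\le \mathrm{poly}(\text{network size})\,T^{1-\varepsilon}$ for all $T$, all networks and all Zipf laws $\theta$ with unknown ranking and skewness.*

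*Proof.* An instance of 3-PARTITION [20] gives $F=3N$ file sizes in $(\frac14,\frac12)$ with sum $N$. Connect one user to $N$ sBSs of capacity 1. A placement stores every file exactly when it is a valid partition.

On this network the solver forms a single group and performs at least $N$ iterations, starting from empty caches. In each iteration, every sBS greedily packs the most popular files not stored elsewhere, and the sBS with the largest positive improvement adopts its packing.

Suppose a partition exists. Rank the files triple by triple, and let $\theta_f\propto f^{-\gamma}$ with $\gamma>0$. By induction, iteration $k$ fills an empty sBS with the $k$th triple. The informed placement therefore stores every file, and any placement that omits a file loses at least $\theta_F/4$.

The law of the learner's first $T$ placements is continuous in $\theta$. Letting $\gamma\to0$, we find that under $\theta_f=1/F$ the expected number of slots that omit a file is at most $4F\,\mathrm{poly}\cdot T^{1-\varepsilon}$. This is at most $T/2$ for a polynomially large $T$. Simulating the learner on uniform popularities thus finds a partition with constant probability. ■

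In this proof, digits of $\theta$ too fine to be estimated tell the solver the answer. The next two sections show that Fisher information measures how much help of this kind a solver can receive.

## IV. Learning the Informed Strategy

### A. The Learning Algorithm

Let $T_i$ be the current number of observations of arm $i$, and let $X_i$ be the number of requests among them. The algorithm has integer parameters $\tau,q\ge1$. Put $\Lambda=\log(4mqT^2)$.

**Algorithm 1** BEST-OF-$q$ POSTERIOR PLACEMENT

1. *Warm-up.* Play the sweep $\tau$ times, stopping early if the horizon is reached.
2. In each later slot $t$:
   - Set $\theta^0_i=\min\{1,\ X_i/T_i+\sqrt{\Lambda/T_i}\}$ for every $i$.
   - Draw $\theta^1,\dots,\theta^q$ independently from $\nu_t=\bigotimes_i\mathrm{Beta}(1+X_i,\,1+T_i-X_i)$.
   - Run the solver on $\theta^0,\dots,\theta^q$, and let $j^*$ maximize $V(\theta^j)$.
   - Play $c_t=\mathcal A(\theta^{j^*})$ and update the counts of the served arms.

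### B. Upper Bounds on the Regret for Algorithm 1

**Theorem 1.** *The following hold for every network and every solver.*

*(a) If $J(p)\le J$, $q\ge\max\{T,8\}$ and $\tau=1+\lfloor\sqrt{TJ/(\kappa\log q)}\rfloor$, then*
$$\mathrm{Reg}^+(p)\le 2B\sqrt{\frac{\kappa TJ}{\log q}}+10\sqrt{mBT\Lambda}+B\kappa. \tag{1}$$

*(b) If $\log p$ is $L$-Lipschitz in the Euclidean norm, $q\ge\max\{T^2,8\}$ and $\tau=1+\lfloor4L^2/\log q\rfloor$, then*
$$\mathrm{Reg}^+(p)\le10\sqrt{mBT\Lambda}+B\kappa\Big(1+\frac{4L^2}{\log q}\Big). \tag{2}$$

*(c) If $\mathcal A$ is an $\alpha$-approximation, then for all $\tau,q$ and every fixed $\theta$, the expected regret against $\alpha\max_cR(c,\theta)$ is at most $B\kappa\tau+9\sqrt{mBT\Lambda}$.*

The proof is in Appendix A. It uses no property of $V$ beyond measurability. Under the uniform density, $\theta$ is exchangeable with the $q$ samples, so it rarely gives the solver a larger value than all of them. The warm-up allows this conclusion to be transferred to $p$, at a relative entropy cost of $J(p)/(2\tau)$ that is paid once for the whole horizon.

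Part (b) covers Laplace perturbations $p\propto e^{-\|\theta-\theta^\circ\|_1/\sigma}$ of any unknown profile, with $L^2=m/\sigma^2$. For polynomial $q$, its leading term has the same order as the bound for CUCB with an *exact* solver [21]. Part (c) shows that a worst-case approximation guarantee is retained.

**Corollary 1** (*Almost every popularity vector*). *Consider uncoded placements. Run Algorithm 1 with $\tau=1$, using $q=t^2$ and $\Lambda_t=\log(4mt^4)$ in slot $t$. For every solver and Lebesgue-almost every $\theta$, almost surely $R(c_t,\theta)\ge V(\theta)$ in all but $O(\log T)$ of the first $T$ slots.*

*Proof.* Let $\theta$ be uniform. By the estimates in Parts A and B of Appendix A, applied to slot $t$ alone, the inequality
$$V(\theta)-R(c_t,\theta)\le4\sum_iw_i(c_t)\sqrt{\Lambda_t/T_i}$$
fails with probability at most $2/t^2$. By Borel–Cantelli and Fubini, for almost every $\theta$ it almost surely holds in all but finitely many slots.

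There are finitely many placements, so every positive shortfall is at least some $\Delta(\theta)>0$. If the inequality holds in a slot $t\le T$ with positive shortfall, some served arm has $T_i\le16B^2\Lambda_T/\Delta^2$. That count then increases. There are thus at most $16mB^2\Lambda_T/\Delta^2$ such slots. ■

**Remark 1** (*Scope*). Knowledge of $J$ is needed only for tuning. The choice $\tau=\lceil\sqrt{T/\kappa}\rceil$ in (11) and (12) gives regret $\tilde O(\sqrt T)$ for every $p$ with finite Fisher information. Parts (a) and (b) also hold, with the same proof, for any CMAB reward in $[0,B]$ satisfying $|R(c,\theta)-R(c,\theta')|\le\sum_iw_i(c)|\theta_i-\theta_i'|$.

**Remark 2** (*Coded versus uncoded learning*). Coded placement is a linear program. Part (c) with $\alpha=\tau=1$ therefore matches the informed coded benchmark for every $\theta$, as CUCB also does. It was suggested in [1] that fractional placements are harder to learn. When any stored fraction reveals a request, as here, the additional difficulty lies with uncoded placement.

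## V. A Matching Lower Bound

The *randomized exponential time hypothesis* (rETH) states that, for some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $r$ variables in time $O(2^{\varepsilon_0r})$ [22].

In this section a learner is any randomized algorithm that plays uncoded placements and takes at most $Q$ steps in total. It receives the parameters, the network, the sweep and a Boolean circuit for the solver. The circuit reads finitely many bits of each coordinate. The learner may play any feasible placement, whether or not the solver proposes it.

**Theorem 2.** *Assume rETH. There are constants $c_0,C>0$ with the following property. Let $B,\kappa,J,T$ be positive integer functions of $Q$, computable in $Q$ steps, such that for all large $Q$*
$$B\ge(\log Q)^C,\qquad\kappa\ge3,\qquad C\kappa B\le J\le Q,\qquad T\le Q. \tag{3}$$
*For every learner and infinitely many $Q$, there exist a network with parameters $B,\kappa$ and $m\le\kappa B$ arms, a solver of circuit size $(\kappa B)^{O(1)}$, and a density $p$ with $J(p)\le J$, such that*
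$$\mathrm{Reg}(p)\ge c_0B\min\Big\{T,\sqrt{\frac{\kappa TJ}{\log Q}}\Big\}. \tag{4}$$

**Remark 3** (*Tightness*). Suppose that (3) holds, that $m\le\kappa B$, and that $T$ and the input size are at most $Q^{\varepsilon'}$ for a small absolute constant $\varepsilon'$. Then Algorithm 1 with $q=\lceil Q^{\varepsilon'}\rceil$ runs within $Q$ steps. Indeed, the leading bits of a Beta sample can be generated exactly as an order statistic of uniform bit strings, and comparing values to accuracy $1/T$ adds only $O(1)$ regret. We may take $C\ge2$, so $J\ge\log^2Q$. Then (1), together with the trivial bound $BT$, matches (4) up to a constant factor.

To prove Theorem 2, we hide a satisfying assignment in the fine digits of the popularities of rarely requested files. The solver can read it. A learner that explores too little cannot reliably tell that anything is hidden.

### A. The Network

Let $\Phi$ be a 3-CNF formula on $r$ variables, with $r$ large. Set $Q=2^{\lceil\varepsilon r\rceil}$ for a small constant $\varepsilon$ chosen in Part D.

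The PCP theorem [19] gives a constant $\eta\in(0,\frac14]$ and a polynomial-time map from $\Phi$ to another 3-CNF formula, with two properties. A satisfying assignment of $\Phi$ can be converted in polynomial time into one of the new formula. If $\Phi$ is unsatisfiable, every assignment violates at least a $4\eta$ fraction of the new clauses.

In the new formula, introduce a variable $x'$ for each variable $x$. Replace every occurrence of $\neg x$ by $x'$, and add one clause $\neg x\vee\neg x'$ for that occurrence. Call the result $\Psi$. Each clause of $\Psi$ is all-positive or all-negative, and setting $x'=\neg x$ preserves satisfying assignments. Each old clause produces at most four clauses, one of which is violated whenever the old clause is. So $\Psi$ has gap $\eta$. It has $|\Psi|=r^{O(1)}$ clauses, and for large $C$ condition (3) gives $B\ge2|\Psi|$ and $B\ge32r$.

Put $\ell=32r$ and $b=\lfloor(\kappa-2)B/\ell\rfloor$, so that $\ell b\ge\kappa B/6$. The network has two disconnected parts.

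*1) The formula part.* There are files $\mathsf{True}$ and $\mathsf{False}$ of size $\frac12$, and a *bonus* file of size 1. Each variable of $\Psi$ has an sBS of capacity $\frac12$. There is also a *switch* sBS of capacity 1.

Each clause has $\lfloor B/(2|\Psi|)\rfloor$ users, connected to the switch and to the sBSs of its variables. They request only $\mathsf{True}$ if the clause is positive, and only $\mathsf{False}$ if it is negative. The number $G$ of these users lies in $[B/4,B/2]$. Another $G'=\lfloor\eta G/4\rfloor=\Theta(B)$ users are connected only to the switch and request only the bonus file.

*2) The side cell.* One user is connected to one sBS of capacity $B/2$. This user requests $B$ *hot* files and $\ell b$ *cold* files, all of size $\frac12$. The cold arms are divided into $\ell$ blocks of $b$ arms.

We have $\sum_iw_i(c)\le G/2+G'+B/2\le B$ and $B\le m\le\kappa B$. The formula part can be swept in two slots and the side cell in $\kappa-1$ slots, in parallel.

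Cold arms will have popularity in $[0,\frac14]$, and all other arms in $[\frac34,1]$. We use the following placements.

- The default $c^\circ$ stores $\mathsf{True}$ and $\mathsf{False}$ at the switch and the hot files in the side cell.
- If $a$ satisfies $\Phi$, then $c^a$ stores the corresponding assignment of $\Psi$ at the variable sBSs, the bonus file at the switch, and the hot files in the side cell.
- Any placement defines an assignment, in which a variable is true exactly when its sBS stores $\mathsf{True}$. The placement is *winning* if this assignment violates less than an $\eta$ fraction of $\Psi$.

Winning placements exist only if $\Phi$ is satisfiable.

**Lemma 1.** *For popularities in the stated ranges, $c^a$ is optimal and $R(c^a,\theta)\ge R(c^\circ,\theta)+3G'/4$. A non-winning placement $c$ that serves $x$ cold arms has $R(c,\theta)\le R(c^\circ,\theta)-x/4$.*

*Proof.* The placement $c^a$ serves every arm of the formula part and the best $B$ arms of the side cell. It improves on $c^\circ$ by serving the bonus arms.

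If $c$ does not store the bonus file at the switch, it earns no more than $c^\circ$ in the formula part. If it does and is non-winning, it gains at most $G'$ and loses at least $\eta G\cdot\frac12\cdot\frac34\ge G'$. In the side cell, each cold file displaces a hot file and loses at least $\frac12(\frac34-\frac14)=\frac14$. ■

### B. The Popularity Distribution

For a small rational constant $c_1\le\frac12$, set
$$\rho=\min\{T,\sqrt{\kappa TJ/r}\}\ge1,\qquad\tau=\lceil c_1\rho/\kappa\rceil,\qquad\delta=c_1\rho/T. \tag{5}$$
The hard density will be $p=(1-\delta)p_0+\delta p_1$.

*1) The null density.* Under $p_0$ the coordinates are independent. Each has the log-concave density $8\sin^2(4\pi x)$ on its interval, $[0,\frac14]$ or $[\frac34,1]$. Direct integration gives $J(p_0)=64\pi^2m$.

*2) The coset code.* Let $H\in\mathbb F_2^{2r\times\ell}$ have upper half $H_1$ and lower half $H_2$. Call $H$ *valid* if both of the following hold:

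- Every nontrivial combination of its rows has weight at least $\ell/4$.
- No nonzero vector of weight at most $\ell/1000$ lies in the kernel of $H_2$.

A uniformly random $H$ fails the first condition with probability at most $4^re^{-\ell/8}$, by Hoeffding's inequality. It fails the second with probability at most $2^{\ell/64}2^{-r}$. It is therefore valid with probability $1-o(1)$.

Fix a valid $H$ and a satisfying assignment $a$ of $\Phi$. The rows of $H$ are independent, so the coset
$$\mathcal C=\{s\in\mathbb F_2^\ell:H_1s=a,\ H_2s=0\}$$
is nonempty.

*3) The hidden signal.* Fix a positive rational constant $\zeta$ with $(52\zeta)^{1/1000}\le\frac14$. Define
$$\lambda=2^{13}\lceil\sqrt\tau\rceil,\qquad P=\frac{\zeta\lfloor\sqrt b\rfloor}{5\lambda},\qquad\psi_j=\frac1P\sum_{i\in\text{block }j}\theta_i .$$
Let $\phi$ be the continuous 1-periodic function that equals $0$ on $[\zeta,\frac12-\zeta]$, equals $\pi/2$ on $[\frac12+\zeta,1-\zeta]$, and is linear in between. It is $(1/\zeta)$-Lipschitz. The function $h=\cos2\phi$ satisfies $h(x+\frac12)=-h(x)$, so it has mean zero over a period. Put
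$$g_s(\theta)=\prod_{j=1}^{\ell}\big(1+(-1)^{s_j}h(\psi_j)\big),\qquad g=\frac1{|\mathcal C|}\sum_{s\in\mathcal C}g_s,\qquad p_1=\frac{p_0\,g}{Z},$$
where $Z=\int p_0g$. Thus $p_1$ is a mixture of the densities $p^{(s)}\propto p_0g_s$.

**Lemma 2.** *Suppose that the cold coordinates are independent and have log-concave densities. Call a coordinate* sharp *if the supremum of its density exceeds $\lambda$.*

*(a) If at most half of block $j$ is sharp, then $|\mathbb Ef(\psi_j)-\int_0^1f|\le\zeta$ for every measurable 1-periodic $f$ with $|f|\le1$.*

*(b) If at most $\ell b/16$ coordinates are sharp, then $|\mathbb Eg-1|\le\frac12$.*

*Proof.* (a) A density bounded by $\lambda$ has variance at least $1/(12\lambda^2)$. Hence $\mathrm{Var}\,\psi_j\ge b/(24\lambda^2P^2)\ge\zeta^{-2}$. Convolution preserves log-concavity, and a log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [23, Lemma 5.5]. The density of $\psi_j$ is thus unimodal and at most $\zeta$, so its total variation is at most $2\zeta$. The function $f-\int_0^1f$ has an antiderivative bounded by $\frac12$. Integration by parts proves the claim.

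(b) The average of $(-1)^{z\cdot s}$ over $s\in\mathcal C$ is $\pm1$ if $z$ is in the row space of $H$, and zero otherwise. Expanding the product gives
$$|\mathbb Eg-1|\le\sum_{z\in\mathrm{row}(H)\setminus\{0\}}\ \prod_{j:z_j=1}|\mathbb Eh(\psi_j)|.$$
At most $\ell/8$ blocks are more than half sharp. Each $z$ in the sum has weight at least $\ell/4$, so (a) applies to at least $\ell/8=4r$ of its factors. The sum is at most $4^r\zeta^{4r}\le\frac12$. ■

No coordinate is sharp under $p_0$, so $\frac12\le Z\le\frac32$.

**Lemma 3.** *If $C$ is large enough and $c_1$ is small enough, then $J(p)\le J$.*

*Proof.* Under $p^{(s)}$ the blocks are independent. The square root of the density of block $j$ is the square root of its null density multiplied by $\sqrt{2/Z_j}\cos\phi(\psi_j)$ or $\sqrt{2/Z_j}\sin\phi(\psi_j)$. The normalizer satisfies $Z_j\ge\frac12$ by Lemma 2(a). Also $|\nabla\psi_j|^2=b/P^2=O(\tau)$. The product rule gives
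$$J(p^{(s)})\le8J(p_0)+\frac{32\,\ell b}{\zeta^2P^2}=8J(p_0)+O(r\tau).$$
By convexity, $J(p)\le512\pi^2\kappa B+O(\delta r\tau)$. By (5), $\delta r\tau\le c_1^2J+r$. The claim follows from $r\le B$ and $J\ge C\kappa B$. ■

### C. The Solver

The solver computes each $\psi_j$ modulo 1 to accuracy $\zeta$, using $O(\log Q)$ bits of each coordinate. It reads bit $j$ as 0 if the result lies in $[2\zeta,\frac12-2\zeta]$, as 1 if it lies in $[\frac12+2\zeta,1-2\zeta]$, and as erased otherwise.

It then solves $H_2s=0$ for the erased bits by Gaussian elimination. If the solution is unique and $a'=H_1s$ satisfies $\Phi$, it returns $c^{a'}$. Otherwise it returns $c^\circ$.

This circuit has size $(\kappa B)^{O(1)}$, and it can be built from $\Phi$ and $H$ without knowing a satisfying assignment. By Lemma 1, $V(\theta)\ge R(c^\circ,\theta)$ throughout the support of $p_0$.

**Lemma 4.** *Under $p_1$, the solver returns $c^a$ with probability at least $1-2^{-\ell}$.*

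*Proof.* It suffices to consider $p^{(s)}$ for $s\in\mathcal C$. The factor $1+h$ vanishes on $[\frac12+\zeta,1-\zeta]$, and $1-h$ vanishes on $[\zeta,\frac12-\zeta]$. Hence every unerased bit is almost surely correct.

An erasure requires $\psi_j$ to lie within $3\zeta$ of $\frac12\mathbb Z$. By Lemma 2(a), this has probability at most $13\zeta$ under $p_0$. The density ratio on each block is at most 4, so the probability under $p^{(s)}$ is at most $52\zeta$. By independence, more than $\ell/1000$ erasures occur with probability at most $2^\ell(52\zeta)^{\ell/1000}\le2^{-\ell}$. Otherwise validity of $H$ makes the solution unique. ■

### D. Proof of Theorem 2

Write $\mathbb P_0$ and $\mathbb P_1$ for the laws of the interaction under $p_0$ and $p_1$. Let $W$ be the event that the learner ever plays a winning placement.

*1) The learner rarely wins under $p_0$.* We claim that for infinitely many $r$ there are a satisfiable $\Phi$ and a valid $H$ with
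$$\mathbb P_0(W)\le Q^{-3}. \tag{6}$$

Suppose not. Given any $\Phi$, draw $H$ at random, build the network and the solver, and simulate the learner under $p_0$ independently $Q^4$ times. Accept if it ever wins. The density $p_0$ does not depend on a satisfying assignment, and $O(\log Q)$ bits of precision simulate one run within total variation distance $Q^{-4}$.

This procedure never accepts an unsatisfiable formula. It accepts every large satisfiable formula with probability $1-o(1)$. Its running time is $Q^{O(1)}$ with an absolute exponent, which contradicts rETH when $\varepsilon$ is small enough. Fix $r,\Phi,H$ satisfying (6), with $r$ large.

*2) The two sources of regret.* Let $X\le BT$ be the total number of observations of cold arms. Lemma 1, (6) and $BT\le Q^2$ give
$$\mathrm{Reg}(p_0)\ge\tfrac14\mathbb E_0X-\tfrac54BT\,\mathbb P_0(W)\ge\tfrac14\mathbb E_0X-1 .$$
When the solver returns $c^a$, every slot has nonnegative regret and every non-winning slot has regret at least $3G'/4$. Lemma 4 therefore gives
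$$\mathrm{Reg}(p_1)\ge\tfrac34G'T\,\mathbb P_1(W^c)-2BT\,2^{-\ell}.$$
Since $\delta\le\frac12$, $\delta T=c_1\rho$ and $B\rho\to\infty$,
$$\mathrm{Reg}(p)\ge\tfrac18\mathbb E_0X+\tfrac34c_1G'\rho\,\mathbb P_1(W^c)-o(B\rho). \tag{7}$$

If $\mathbb E_0X\ge\tau\ell b/256$, the first term is $\Omega(B\rho)$, because $\tau\ell b\ge c_1B\rho/6$. It remains to treat the case $\mathbb E_0X<\tau\ell b/256$.

*3) Few posteriors become sharp.* Condition under $\mathbb P_0$ on the complete transcript, including the learner's random bits. The likelihood factors over arms. So the coordinates remain independent with log-concave densities, and Lemma 2 applies to this posterior.

Generate the observations of a cold arm in advance as an infinite sequence. Let $D_k$ be the supremum of its posterior density after $k$ observations. The posterior density at each point is a martingale in $k$, so $D_k$ is a submartingale. The prior density is at most 8, and Stirling's formula gives
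$$\mathbb E_0D_\tau\le8\sum_{k=0}^\tau\max_x\binom\tau kx^k(1-x)^{\tau-k}\le8\Big(2+\sum_{k=1}^{\tau-1}\sqrt{\frac{\tau}{2\pi k(\tau-k)}}\Big)\le32\sqrt\tau .$$
By Doob's inequality, $\mathbb P_0(\max_{k\le\tau}D_k>\lambda)\le1/256$.

The expected number of cold arms observed more than $\tau$ times is at most $\mathbb E_0X/\tau\le\ell b/256$. Hence the expected number of sharp coordinates at the end is at most $\ell b/128$.

Let $E$ be the event that $W$ does not occur and at most $\ell b/16$ coordinates are sharp. Markov's inequality and (6) give $\mathbb P_0(E)\ge3/4$.

*4) Change of measure.* The event $E$ is determined by the transcript. On $E$, Lemma 2(b) gives $\mathbb E_0[g\mid\text{transcript}]\ge\frac12$. Therefore
$$\mathbb P_1(W^c)\ge\mathbb P_1(E)=\frac{\mathbb E_0[g\mathbf 1_E]}{Z}\ge\frac{(1/2)(3/4)}{3/2}=\frac14 .$$
The second term of (7) is now $\Omega(B\rho)$.

In both cases $\mathrm{Reg}(p)=\Omega(B\rho)$. Lemma 3 and $r=\Theta(\log Q)$ complete the proof. ■

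## VI. Conclusions

For Bernoulli requests and smoothly distributed popularities, a polynomial-time learner can match the informed performance of any efficient placement heuristic. This gives a general form of the convergence observed experimentally in [1], although it requires a different learner and cannot hold at a polynomial rate for all popularities unless NP = RP. Under rETH and in the range of Remark 3, the optimal regret has order $B\min\{T,\sqrt{\kappa TJ/\log Q}\}$.

The lower bound uses a specially constructed solver and density, and particular heuristics or densities may be easier, as Theorem 1(b) illustrates. We have not determined the optimal rate for $J\ll\kappa B$, or the fewest solver calls that allow $\tilde O(\sqrt T)$ regret.

## Appendix A: Proof of Theorem 1

We use the Bakry–Émery logarithmic Sobolev inequality and its consequence by Herbst's argument [17], [24].

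**Lemma 5.** *Let $\nu$ be a probability measure with density $e^{-U}$ on an open convex set, where $\nabla^2U\succeq\tau I$. Then, for $f\in H^1(\nu)$,*
$$\int f^2\log\frac{f^2}{\int f^2d\nu}\,d\nu\le\frac2\tau\int|\nabla f|^2d\nu. \tag{8}$$
*For every $L$-Lipschitz $f$,*
$$\int e^{f-\int f\,d\nu}\,d\nu\le e^{L^2/(2\tau)}. \tag{9}$$

For $\mathrm{Beta}(1+X_i,1+T_i-X_i)$ we have
$$U''(x)=\frac{X_i}{x^2}+\frac{T_i-X_i}{(1-x)^2}\ge T_i .$$
The lemma thus applies to this law with constant $T_i$, and to the product law at the end of the warm-up with constant $\tau$. We may assume that the warm-up ends before slot $T$, since otherwise the regret is at most $B\kappa\tau$ and all three bounds hold.

### A. Estimation Error

Fix $\theta$. By Hoeffding's inequality, the mean of the first $k$ observations of arm $i$ is within $\sqrt{\Lambda/k}$ of $\theta_i$, except with probability $2e^{-2\Lambda}$. By (9), a Beta sample is within $\sqrt{2\Lambda/T_i}$ of its mean, except with probability $2e^{-\Lambda}$. That mean is within $1/(T_i+2)$ of $X_i/T_i$.

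Take a union bound over at most $mT$ empirical means and $mqT$ sampled coordinates. With probability at least $1-1/T$, every slot after the warm-up satisfies
$$\theta^0\ge\theta\quad\text{and}\quad|\theta_i^j-\theta_i|\le4\sqrt{\Lambda/T_i}\ \text{ for all $i$ and all }0\le j\le q .$$
On this event,
$$\max_{0\le j\le q}V(\theta^j)-R(c_t,\theta)=R(c_t,\theta^{j^*})-R(c_t,\theta)\le e_t:=4\sum_iw_i(c_t)\sqrt{\Lambda/T_i}.$$

Let $W_i(t)$ be the sum of $w_i(c_s)$ over slots $s\le t$ after the warm-up. The warm-up observes each arm at least once and $w_i\le1$, so $T_i\ge W_i(t)$ at the start of slot $t$. Therefore
$$\sum_te_t\le8\sqrt\Lambda\sum_i\sqrt{W_i(T)}\le8\sqrt{mBT\Lambda}. \tag{10}$$

For an $\alpha$-approximation, $\theta^0\ge\theta$ implies $V(\theta^0)\ge\alpha\max_cR(c,\theta)$. The failure event contributes at most $B\le\sqrt{mBT\Lambda}$ to the regret. This proves (c).

### B. Missed Slots

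Call a slot after the warm-up *missed* if $V(\theta)>\max_{1\le j\le q}V(\theta^j)$. Let $Y\in[0,1]$ be the number of missed slots divided by $T$. By (10),
$$\mathrm{Reg}^+(p)\le B\kappa\tau+BT\,\mathbb E_pY+8\sqrt{mBT\Lambda}+B. \tag{11}$$

Write $\mathbb P_u$ and $\mathbb E_u$ for the same experiment with $\theta$ uniform on the cube. Under $\mathbb P_u$, the conditional law of $\theta$ given everything the learner has seen or drawn before slot $t$ is $\nu_t$. Thus $\theta,\theta^1,\dots,\theta^q$ are conditionally independent and identically distributed. At most one of them has strictly the largest value of $V$, so the slot is missed with conditional probability at most $1/(q+1)$.

In particular, if $\mathcal D$ denotes the warm-up observations, then
$$\mathbb E_u[Y\mid\mathcal D]\le\frac1{q+1}.$$

### C. Transfer to the Unknown Density

Let $\nu_{\mathcal D}$ be the posterior under the uniform prior after the warm-up, and let $Z_{\mathcal D}=\int p\,d\nu_{\mathcal D}$. Bayes' rule gives $\mathbb P_p(\mathcal D)=Z_{\mathcal D}\mathbb P_u(\mathcal D)$.

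Given $\theta$, the experiment does not depend on the prior. Hence, given $\mathcal D$, the joint law of $\theta$ and all later slots under $\mathbb P_p$ has density $p(\theta)/Z_{\mathcal D}$ with respect to that under $\mathbb P_u$. Let $K_{\mathcal D}$ be the relative entropy of the first law with respect to the second. Applying (8) to $f=\sqrt p$ gives
$$K_{\mathcal D}\le\frac{2}{\tau Z_{\mathcal D}}\int|\nabla\sqrt p|^2\,d\nu_{\mathcal D}.$$
Under $\mathbb P_u$ the posteriors $\nu_{\mathcal D}$ average to Lebesgue measure. Therefore
$$\mathbb E_pK_{\mathcal D}\le\frac2\tau\sum_{\mathcal D}\mathbb P_u(\mathcal D)\int|\nabla\sqrt p|^2\,d\nu_{\mathcal D}=\frac{J(p)}{2\tau}.$$

Let $\beta=\frac12\log q$, which is at least 1 for $q\ge8$. The Donsker–Varadhan inequality and the bound $e^{\beta Y}\le1+(e^\beta-1)Y$ give
$$\beta\,\mathbb E_p[Y\mid\mathcal D]\le K_{\mathcal D}+\log\mathbb E_u[e^{\beta Y}\mid\mathcal D]\le K_{\mathcal D}+q^{-1/2}.$$
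Averaging over $\mathcal D$,
$$\mathbb E_pY\le\frac{J(p)}{\tau\log q}+q^{-1/2}. \tag{12}$$
Substitute (12) and the value of $\tau$ from (a) into (11). Since $q\ge T$ and $B\sqrt T+B\le2\sqrt{mBT\Lambda}$, we obtain (1).

### D. Log-Lipschitz Densities

Applying (9) to $2\log p$, and then Jensen's inequality, gives
$$\int(p/Z_{\mathcal D})^2\,d\nu_{\mathcal D}\le e^{2L^2/\tau}.$$
By Cauchy–Schwarz and $Y^2\le Y$, the parameters in (b) yield
$$\mathbb E_p[Y\mid\mathcal D]\le e^{L^2/\tau}q^{-1/2}\le q^{-1/4}\le T^{-1/2}.$$
Substituting this into (11) proves (2). ■
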